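# Short Proofs for Optimizing Totally Unimodal and Column-Unimodal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix is totally unimodal if each of its submatrices has exactly one local maximum. Demaine and Langerman showed that $O(\lg m+\lg n)$ probes suffice to maximize such an $m\times n$ matrix. We prove this theorem in a few paragraphs, directly from the definition and with no case analysis. The same proof applies to totally unimodal arrays of any fixed dimension. We also give a short proof of their lower bound for deterministic algorithms on matrices with unimodal columns, with the same leading constant and a smaller error term.

## 1 Introduction

Geometric algorithms often need the largest entry of a matrix whose entries are computed on demand [1]. The cost of the search is the number of entries evaluated, or *probes*. For a unimodal sequence, Kiefer's Fibonacci search [5] needs only logarithmically many. For a general $n\times n$ matrix, even finding a local maximum takes $\Theta(n)$ probes deterministically [6]. Demaine and Langerman [3] asked which assumptions restore a polylogarithmic bound in two dimensions. Their main algorithmic result [3, Theorem 4] is that $O(\lg m+\lg n)$ probes suffice for a *totally unimodal* $m\times n$ matrix, one in which every submatrix has exactly one local maximum.

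Their proof is the only one we know of. It keeps the uneliminated region in the shape of a cross, a T or an L, together with an invariant on the slopes at its corners. Restoring this shape after each step takes two quadrant elimination lemmas, a nested case analysis, and three different kinds of progress.

We avoid all of this by letting the region be an arbitrary set. Each step probes a $7\times7$ grid placed at the quantiles of that set. By total unimodality, the maximum is either the best grid point or lies in one of the four strips next to it. Each strip holds at most an eighth of the set, so the set is halved.

We also reprove the other result that receives a long proof in [3], the lower bound for matrices whose columns are unimodal ($\updownarrow$ *unimodal* matrices) [3, Theorem 1]. The original adversary copies its nearest earlier decision, tracks the connectivity of the unrevealed region, and recurses between gaps of unprobed columns. Ours fixes an explicit family of matrices in advance and only halves intervals. Table 1 compares the bounds.

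| Assumption | Demaine and Langerman [3] | This paper |
|---|---|---|
| Totally unimodal | $O(\lg m+\lg n)$ | $\le 49(\lg mn+1)$ [Thm. 1] |
| Totally unimodal, $d$ dimensions, $M$ entries | logarithmic bound expected, not proved | $\le(4d-1)^d(\lg M+1)$ [Cor. 1] |
| $\updownarrow$ unimodal | $\ge\frac14\lg\mathit{min}\,(\lg n-O(\lg\lg n))$ | $\ge\frac14\lg\mathit{min}\,(\lg n-6)$ [Thm. 2] |

**Table 1.** Probes needed by a deterministic algorithm, in the worst case, to find a local maximum. The first and last rows concern $m\times n$ matrices, with $\mathit{min}=\min\{m,n\}$ and $\lg=\log_2$.

Several ingredients come from earlier work. Crosses, and area as the measure of progress, appear in [3]. Our elimination lemma extends the bracketing rule behind [5], and pruning at quantiles is standard in prune-and-search [7]. Chen, Li and Yannakakis [2] likewise halve a candidate set of unrestricted shape, in order to find fixed points of contractions. Our lower bound keeps from [3] the rule of continuing on the larger side and the restriction to at most about $\sqrt n$ rows. Its path, hidden block by block, follows the herringbone construction of Etessami et al. [4] for Tarski fixed points; see also the chunked spines of Phillips [8]. We use no theorem from any of these papers.

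Section 2 proves the elimination lemma, and Section 3 derives the main theorem from it. Section 4, which is independent of both, proves the lower bound.

## 2 Elimination Lemma

A matrix is a function $f:\{1,\dots,m\}\times\{1,\dots,n\}\to\mathbb R$. A *submatrix* is its restriction to $I\times J$, for nonempty sets $I$ of rows and $J$ of columns, not necessarily consecutive. Two points are *neighbors* in a submatrix if they are consecutive in one of its rows or columns. A *local maximum* is a point whose value is strictly larger than those of all its neighbors.

In a totally unimodal matrix, two entries in the same row or column are distinct, since otherwise they would form a submatrix with no local maximum. Hence a largest entry of any submatrix is its unique local maximum.

Given $I\times J$, a *horizontal strip* consists of all points of the matrix in a maximal run of consecutive rows outside $I$. *Vertical strips* are defined from $J$ in the same way. For $p\in I\times J$, the *cross* $X(p)$ is the union of the at most four strips that border the row or the column of $p$.

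**Lemma 1.** *Let $z$ be the global maximum of a totally unimodal matrix, and let $p$ be the maximum of a submatrix $I\times J$. Then $z=p$ or $z\in X(p)$.*

*Proof.* Suppose that $z=(x,y)\notin X(p)$. Then row $x$ either belongs to $I$ or is separated from the row of $p$ by another row of $I$. The same holds for column $y$ and $J$. So $p$ has the same neighbors in $(I\cup\{x\})\times(J\cup\{y\})$ as in $I\times J$, and is a local maximum of this enlarged submatrix. So is $z$, its largest entry. By uniqueness, $z=p$. $\square$

## 3 Totally Unimodal

**Theorem 1.** *The global maximum of a totally unimodal $m\times n$ matrix can be found by a deterministic comparison-based algorithm with at most $49(\lg mn+1)=O(\lg m+\lg n)$ probes.*

*Proof.* We maintain a set $R$ of points such that the global maximum either has been probed or lies in $R$. Initially $R$ is the whole matrix. Once $R$ is empty, we return the best point probed.

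While $r=|R|>0$, we perform the following step. List $R$ in order of rows, breaking ties arbitrarily, and let $I$ be the set of rows of the points in positions
$$\lceil r/8\rceil,\ \lceil 2r/8\rceil,\ \dots,\ \lceil 7r/8\rceil .$$
The points of $R$ in any horizontal strip occupy consecutive positions of the list and avoid these seven, so there are at most $r/8$ of them. Choose a set $J$ of columns in the same way. Probe the at most $49$ points of $I\times J$, let $p$ be the best of them, and replace $R$ by $R\cap X(p)$.

Lemma 1 shows that the invariant is preserved. Since $X(p)$ consists of at most four strips, the new set has at most $r/2$ points. Thus $R$ is empty after at most $\lfloor\lg mn\rfloor+1$ steps. $\square$

This completes the proof of the main theorem, and the argument extends to higher dimensions. A *subarray* of a $d$-dimensional array is a restriction to a nonempty product $I_1\times\dots\times I_d$. Two of its points are neighbors if they differ in just one coordinate $k$, where they take consecutive values of $I_k$. The array is *totally unimodal* if each subarray has exactly one local maximum.

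**Corollary 1.** *The global maximum of a totally unimodal $d$-dimensional array with $M$ entries can be found with at most $(4d-1)^d(\lg M+1)$ probes.*

*Proof.* A strip now consists of all points whose $k$th coordinate lies in a maximal run of values outside $I_k$, and $X(p)$ is a union of at most $2d$ strips. If $z\notin X(p)$, adding the coordinates of $z$ to the sets $I_k$ does not change the neighbors of $p$, so Lemma 1 still holds. Choose $I_k$ by listing $R$ in order of the $k$th coordinate and taking positions $\lceil tr/(4d)\rceil$ for $1\le t<4d$. Each strip holds at most $r/(4d)$ points of $R$, so each step halves $R$ with at most $(4d-1)^d$ probes. $\square$

Like the theorem in [3], Theorem 1 counts only probes. Our region takes more bookkeeping than the four indices used in [3], but it need not be stored point by point. After $t$ steps, the rows and columns chosen so far divide the matrix into $O(t^2)$ rectangles, and $R$ is a union of some of them. The next quantiles follow from prefix sums of their sizes, so $O(\lg^3 mn)$ arithmetic operations suffice in total.

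## 4 $\updownarrow$ Unimodal

A matrix is $\updownarrow$ *unimodal* if each column strictly increases up to its maximum and strictly decreases afterwards. We number rows from top to bottom.

**Theorem 2.** *Consider any deterministic algorithm that finds a local maximum in every $\updownarrow$ unimodal $m\times n$ matrix. On some such matrix with a unique local maximum, it makes at least $\frac14\lg\mathit{min}\,(\lg n-6)$ probes, where $\mathit{min}=\min\{m,n\}$.*

*Proof.* We may assume that $\mathit{min}\ge2$. Let $h=\lceil\frac12\lg\mathit{min}\rceil$, $s=2^h\le\mathit{min}$, and $N=\lfloor n/s\rfloor$. Divide the columns into $N$ consecutive *blocks* of width at least $s$, and fix an $s\times s$ square $Q_k$ in block $k$.

*The matrices.* Choose an *anchor* $p_k=(r_k,c_k)\in Q_k$ for each $k=1,\dots,N$, and designate one anchor $p_t$ as the *peak*. Let $p_0=(r_0,c_0)=(1,0)$ be a fixed anchor just outside the matrix. The *ridge* is the path that goes from each $p_{k-1}$ horizontally to column $c_k$ and then vertically to $p_k$, and finally from $p_N$ horizontally to column $n$. Define
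$$
g(i,j)=\begin{cases}
i & \text{above the ridge},\\
-i & \text{below the ridge},\\
m+u & \text{before the peak, at the $u$th point of the ridge from its start},\\
m+u & \text{after the peak, at the $u$th point of the ridge from its end},\\
3mn & \text{at the peak}.
\end{cases}
$$
The matrix is $f(i,j)=g(i,j)+j/(n+1)$, where the last term only breaks ties between columns.

The values along the ridge rise to the peak and then fall, and they exceed all other values. Each column meets the ridge in one consecutive piece, and its other values increase toward that piece. So $f$ is $\updownarrow$ unimodal, and every point but the peak has a larger neighbor.

*The adversary.* The adversary shrinks the rectangles $Q_k$ and an interval $L$ of *live* indices, initially $\{1,\dots,N\}$. The anchor of every index outside $L$ is fixed. A matrix *survives* if $p_k\in Q_k$ for all $k\ge1$ and $t\in L$. All survivors will agree with all answers given.

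On a probe $(i,j)$ in block $k$, the adversary *cuts* each live index $l\in\{k-1,k\}$. That is, it restricts $Q_l$ to its rows above $i$ or its rows below $i$, whichever are more numerous, and likewise to its columns left of $j$ or right of $j$. After $a\le h$ cuts, both sides of $Q_l$ have length at least $2^{h-a}$. The adversary then answers with the value given by the next lemma.

**Lemma 2.** *After these cuts, all survivors have the same value at $(i,j)$.*

*Proof.* In column $j$, the ridge occupies row $r_{k-1}$ if $j<c_k$, the rows from $r_{k-1}$ to $r_k$ if $j=c_k$, and row $r_k$ if $j>c_k$. Each of the indices $k-1$ and $k$ has a fixed anchor or has just been cut. So comparing $i$ with $r_{k-1}$ and $r_k$, and $j$ with $c_k$, gives the same outcomes in all survivors. These outcomes determine whether $(i,j)$ is above, below or on the ridge. Off the ridge, this determines the value.

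If $(i,j)$ is on the ridge, let $l=k-1$ if $j<c_k$ and $l=k$ otherwise. A straight piece of the ridge, containing no other anchor, joins $(i,j)$ to $p_l$. The index $l$ is not live, since a cut would have removed row $i$ and column $j$ from $Q_l$. If $l$ lies before the interval $L$, then $(i,j)$ precedes the peak, and the fixed anchors $p_0,\dots,p_l$ determine its position from the start. Otherwise $(i,j)$ follows the peak, and the fixed anchors $p_l,\dots,p_N$ determine its position from the end. $\square$

After answering, if some live index $l$ has been cut $h$ times, the adversary *retires* one such $l$. It removes $l-1$, $l$ and $l+1$ from $L$ and keeps the longer of the two remaining intervals, which may be empty. It then shrinks the rectangle of every index that left $L$ to a single point. A probe cuts only consecutive indices, so every index still live has had fewer than $h$ cuts.

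*The count.* While $L$ is nonempty, the survivors have at least two different peaks, so the algorithm cannot stop. Follow it until $L$ becomes empty, and take as the input any matrix that survived just before the last retirement.

Each retirement leaves $|L|+3$ at least half as large as before. This quantity goes from $N+3>n/s$ down to $3$, so the number of retirements is
$$q\ \ge\ \lg\frac{n}{3s}\ \ge\ \lg n-h-2\ \ge\ \tfrac12\lg n-3 .$$
Each retired index was cut by $h$ probes. No probe cut two retired indices, because no two of them are consecutive. The algorithm therefore made at least $hq\ge\frac14\lg\mathit{min}\,(\lg n-6)$ probes. $\square$

## 5 Conclusion

The logarithmic bound for totally unimodal matrices rests on one fact: inserting a row and a column that give a local maximum no new neighbor leaves it a local maximum. This fact holds in every dimension. Corollary 1 thus confirms, for total unimodality, the expectation in [3] that logarithmic bounds persist in fixed dimension. We have not optimized the constants, and the best dependence on $d$ remains to be determined. We have also not addressed the accompanying expectation in [3] that the squared-logarithmic bounds become $\log^d n$.
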